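# Minimum-Delay Freeze-Tag is Hard to Approximate in 3D with $L_1$ distance

Claude

*Autonomous unpublished manuscript*

**Abstract** The Freeze-Tag Problem (FTP) of Arkin et al. asks how quickly one active robot can awaken a swarm of $n$ robots. In 3D, its makespan is NP-Hard to minimize and has an approximation scheme under both the $L_1$ and the Euclidean distance. We study instead the *delay* of a robot, its awakening time minus its distance from the source, and show that this objective separates the two distances. In 3D with $L_1$ distance, the smallest possible maximum delay is NP-Hard to approximate within $n^{1-\varepsilon}$ for every fixed $\varepsilon>0$, even with polynomially bounded integer coordinates. The exponent is optimal, since a factor of $2n$ is achievable in every metric. With Euclidean distance and polynomially bounded integer coordinates, a factor of $n^{o(1)}$ is achievable in polynomial time.

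**Keywords** Complexity, Hardness of Approximation, Scheduling, Computational Geometry, Swarm Robotics

## 1 Introduction

In 2002, Arkin et al. [ABF+06] proposed the Freeze-Tag Problem as a model for waking a swarm. There are $n$ robots in a metric space. One of them, the source, is active, and each of the others stays frozen until an active robot visits it. Active robots travel at unit speed. The usual objective is the makespan, the moment at which the last robot wakes up.

Arkin et al. gave a polynomial-time approximation scheme for the makespan under every $L_p$ distance in fixed dimension. NP-Hardness was proved for the Euclidean plane by Abel, Akitaya and Yu [AAY17], for 3D with $p>1$ by Demaine and Rudoy [DR17], and for 3D with $p=1$ by Silva [Sil23]. Pedrosa and Silva have since announced it for the $L_1$ plane; see [BGH+26] for a recent account. These results make $p=1$ and $p=2$ look alike.

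Silva's reduction has a feature that the makespan does not record. In the schedule built from a satisfying assignment, every robot wakes up almost as early as a direct trip from the source would allow. Call the difference its *delay*. How well can the maximum delay be minimized? The approximation scheme does not help, because its error grows with the radius of the swarm. We know of no earlier work on this objective for the FTP.

We prove that in 3D with $L_1$ distance it is NP-Hard to approximate the maximum delay, or the total delay, within $n^{1-\varepsilon}$ (Theorem 1). Both have $O(n)$-approximations in every metric (Theorem 2), so three rectilinear dimensions already give the worst possible exponent. With Euclidean distance in any dimension, the maximum delay has an $n^{o(1)}$-approximation when the coordinates are integers and the radius is polynomial in $n$ (Theorem 3). Hence Theorem 1 has no Euclidean counterpart unless P = NP.

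Several ingredients come from elsewhere. In vehicle routing, delay is called regret, and the cost $c$ below is the regret distance used by Friggstad and Swamy [FS14]. Zero delay amounts to the heapability of a partial order. Heapability was introduced for sequences by Byers et al. [BHMZ11] and decided for partial orders by Balogh et al. [BBD+20], whose flow test Theorem 2 extends. Theorem 3 uses low-diameter decompositions [LS93] and heavy paths [ST83]. Arkin et al. already used the latter to make schedules shallow at a small loss in makespan.

## 2 Reduction

We identify robots with their locations, denote the source by $r_0$, and write $|v|=d(r_0,v)$. As usual, a schedule is a *wake-up tree*: a spanning tree rooted at $r_0$ in which the root has at most one child and every other robot has at most two. A robot wakes up at the length of its path from the root. Define the *cost*
$$c(u,v)=|u|+d(u,v)-|v|\ge 0 .$$
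It satisfies the triangle inequality, and the delay of a robot is the total cost of its path. With $L_1$ distance, the source at the origin and nonnegative coordinates,
$$c(u,v)=2\sum_{i=1}^3\max(0,u_i-v_i). \tag{1}$$

We reduce from satisfiability with $m$ clauses of at most three literals, in which each variable occurs at most three times. This problem is NP-Complete by a linear-size reduction from 3SAT [Tov84]. Under the Exponential Time Hypothesis (ETH), it therefore has no $O(2^{\eta m})$-time algorithm for some $\eta>0$ [IPZ01].

**Theorem 1.** *Fix $\varepsilon>0$. For $n$ robots at distinct integer points in 3D with $L_1$ distance and coordinates $O(n^5)$, it is NP-Hard to distinguish between these cases:*

1. *some schedule has all delays at most $2$;*
2. *every schedule has maximum delay above $2n^{1-\varepsilon}$ and total delay above $2n^{2-\varepsilon}$.*

*Under ETH, neither objective has a polynomial-time approximation of ratio $o(n/\log^2 n)$.*

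*Proof.* We describe an abstract device, realize it with robots, and then make it test the formula many times in succession.

**Relays.** A *relay* has an initial gate, forming the set $G_0$, followed by rounds $j=1,\dots,T$. Round $j$ has a linearly ordered set $P_j$ of *ports* and a set $G_j$ of equally many *gates*. Each port is *fast* or *slow* and is *fed* by one gate of $G_{j-1}$. No gate feeds more than two ports. Each gate of $G_j$ comes with an interval of $P_j$.

In an *execution*, each gate of each round takes a port from its interval, and no port is taken twice. This determines *values*. The initial gate has value $0$. A port has the value of its feeder, plus $2$ if it is slow. Every other gate has the value of the port it takes.

**Placing the robots.** Given a relay, add to $G_j$ one *shadow* gate for each port of $P_j$, whose interval is that port alone. Then let every gate, including the shadows, feed enough new *sinks* that it feeds exactly two objects. Let $Z_j$ be the set of sinks fed by $G_j$. We use one robot for each port, gate and sink, plus the source. Their number $n$ is linear in the size of the relay.

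Number each $P_j$ in its order, each $G_j$ by nonincreasing interval length, and each $Z_j$ arbitrarily, always starting at $1$. Let $X=3n^2(T+1)$. The preliminary positions are $(0,0,0)$ for the source, $(0,0,1)$ for the initial gate, and:

| Robot | $x$ | $y$ | $z$ |
|---|---|---|---|
| port $i$ of $P_j$ | $n^2j+ni$ | $2nj-i$ | that of its feeder |
| gate $a$ of $G_j$, with interval $[i_1,i_2]$ | $n^2j+ni_2+n-a$ | $2nj-i_1$ | $nj+a$ |
| sink $b$ of $Z_j$ | $X-2nj-b$ | $2nj+b$ | that of its feeder |

Write $u\le v$ if this inequality holds in all three preliminary coordinates. To obtain the actual positions, multiply all coordinates by $n^2$ and then lower the $z$-coordinate of each slow port by $1$.

Call a wake-up tree *regular* if $u\le v$ for each of its edges $(u,v)$. By (1), every other tree has a delay of at least $2(n^2-1)$. We claim that regular trees correspond exactly to executions.

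Arrange the robots in the layers
$$\{r_0\},\quad G_0,\quad P_1\cup Z_0,\quad G_1,\quad P_2\cup Z_1,\quad\dots,\quad G_T,\quad Z_T .$$
If $u\le v$ and $u\ne v$, then $u$ is not a sink and lies in an earlier layer than $v$. There are three cases to check.

- The sinks have larger $x$ than all other robots. They also have distinct $y$ and satisfy $x+y=X$, so they are pairwise incomparable.
- The ports of $P_j$ are pairwise incomparable. They have larger $y$ than $Z_{j-1}$ and all earlier layers.
- The gates of $G_j$ have larger $z$ than all earlier layers. Suppose gate $a$ is below a different gate $a'$ of $G_j$. The three coordinates give $a<a'$, $i_2<i_2'$ and $i_1\ge i_1'$. Then $a'$ has the longer interval, contradicting the numbering.

The size of each layer after the first equals the number of children that the non-sinks of the preceding layer can have. By induction, in a regular tree each layer takes its parents from the preceding layer and exhausts their capacity.

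Consider $P_{j+1}\cup Z_j$, with $P_{T+1}=\emptyset$. Its $z$-coordinates sum to twice those of $G_j$, and no child is lower than its parent. So each child is level with its parent, which must then be its feeder.

Next, a port of $P_j$ is below a gate of $G_j$ exactly when it lies in that gate's interval. Each port therefore has its shadow as one child, and the remaining children define an execution. Conversely, every execution gives a regular tree in this way, which proves the claim.

By (1), the only edges of positive cost in a regular tree are those entering slow ports, and they cost $2$. Thus delays equal values, while shadows and sinks inherit the delays of their parents.

**Encoding the formula.** In a *copying round*, every gate of the preceding round feeds two fast ports, and each port has a gate whose interval is that port alone. This turns one gate into two of the same value. We begin with $\lceil\log_2m\rceil$ copying rounds and select a different resulting gate for each clause, called its *token*.

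A variable gives at most two pairs of opposite literal occurrences. So all such pairs can be split into two matchings $M_1$ and $M_2$ on the occurrences.

A *block* starts with three copying rounds, after which the copies of a token can feed sixteen ports. Three more rounds follow.

1. For each occurrence $o$ in a clause $C$, copies of the token of $C$ feed a fast port $f_o$, an adjacent slow port $s_o$, and a spare fast port. A gate $t_o$ has interval $\{f_o,s_o\}$, and a gate $b_o$ has the spare port as its interval. If $oo'\in M_1$, we place $s_o,f_o,f_{o'},s_{o'}$ consecutively in this order. We then add a *blocker* gate with interval $\{f_o,f_{o'}\}$ and a *collector* gate whose interval is all four ports. An unmatched $o$ gets only a collector, with interval $\{f_o,s_o\}$.
2. For each $o$, the gate $t_o$ feeds a fast port $f'_o$, and $b_o$ feeds a slow port $s'_o$. We add gates $t'_o$, blockers and collectors as before, now using $M_2$.
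3. Each $t'_o$ feeds one fast port. The ports of a clause $C$ are consecutive and form the interval of $|C|$ gates. One of these gates is the new token of $C$.

The relay consists of $k$ successive blocks, so $n=\Theta(mk)$.

$(\Longrightarrow)$ Suppose that the formula has a satisfying assignment and that all tokens enter a block with value $0$. In a matched pair, let $o$ be the true occurrence and $o'$ the false one. We give $f_o$ to $t_o$, $f_{o'}$ to the blocker, $s_{o'}$ to $t_{o'}$, and $s_o$ to the collector. For an unmatched $o$, the gate $t_o$ takes $f_o$. The second round is handled in the same way.

All slow ports are fed by gates of value $0$, so no value exceeds $2$. Moreover, $t'_o$ has value $0$ whenever $o$ is true. Each new token takes the port of a true occurrence and again has value $0$. Repeating this in every block gives maximum delay at most $2$.

$(\Longleftarrow)$ Suppose that the formula is unsatisfiable, and consider one block of any execution. The gates $t_o,b_o,t'_o$ and the new token can take only ports of their own clause. So the value of a token never decreases.

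If the token of $C$ keeps its value, then for some $o\in C$ both $t_o$ and $t'_o$ took their fast ports. Call such an occurrence a *winner*. Two opposite occurrences cannot both win, since their blocker takes one of their fast ports. Hence some assignment makes all winners true. Some clause therefore has no winner, and its token gains at least $2$.

After $i$ blocks, the token values sum to at least $2i$. Every regular tree thus has maximum delay at least $2k/m$ and total delay at least $k^2$. The same bounds hold for the other trees, which have a delay of at least $2(n^2-1)$.

These bounds are $\Omega(n/m^2)$ and $\Omega(n^2/m^2)$. Taking $k=m^{\lceil3/\varepsilon\rceil}$ proves the first statement. For the second, take $k=\lceil2^{\eta m}\rceil$ with $\eta>0$ fixed. Both gaps become $\Omega(\eta^2n/\log^2n)$. A polynomial-time approximation of ratio $o(n/\log^2n)$ would then decide the formula in time $2^{O(\eta m)}$ for every $\eta>0$, contradicting ETH. ∎

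## 3 General Metrics

Given a linear order on the robots that starts with the source, call a wake-up tree *sorted* if parents precede their children. Choosing a sorted tree is a bipartite assignment problem: each non-source robot chooses an earlier parent, the source has capacity one, and all others have capacity two.

**Lemma 1.** *Let $\beta\ge0$, and suppose that $|u|\le|v|+\beta$ whenever $u$ precedes $v$. For every wake-up tree $T$, with delays $\operatorname{del}_T$, there is a sorted tree in which*
$$c(u,v)\le \operatorname{del}_T(u)+\operatorname{del}_T(v)+2\beta$$
*whenever $u$ is an ancestor of $v$.*

*Proof.* We keep the shape of $T$ and permute the robots, visiting the positions from the root down. Suppose that the current position holds $a$, and let $u$ be the earliest robot in its subtree. Move $u$ to this position, and shift the other robots on the path from $a$ to $u$ down one step.

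This preserves the following invariant: inside an unvisited subtree, a robot lies above another only if it was its ancestor in $T$. So $c(a,v)\le\operatorname{del}_T(v)$ for every $v$ in the current subtree. Also, $c(u,a)=c(a,u)+2(|u|-|a|)\le\operatorname{del}_T(u)+2\beta$. The triangle inequality gives the bound for every $v$ that ends below $u$. ∎

**Theorem 2.** *In every metric, the maximum delay has a polynomial-time $2n$-approximation, and the total delay has a polynomial-time $3n$-approximation. In particular, zero delay is decidable in polynomial time.*

*Proof.* Order the robots by distance from the source, so that $\beta=0$. For the maximum delay, Lemma 1 gives a sorted tree whose edges each cost at most $2\,\mathrm{OPT}$. A bottleneck assignment finds such a tree, and its paths have fewer than $n$ edges.

For the total delay, each robot meets at most three edges, so Lemma 1 gives a sorted tree of total cost at most $3\,\mathrm{OPT}$. A minimum-cost assignment finds such a tree, and each of its $n$ delays is at most $3\,\mathrm{OPT}$. ∎

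## 4 Euclidean Distance

Theorem 2 loses a factor of $n$ because its tree may be deep. With Euclidean distance, we can make the tree shallow while keeping its edges cheap.

**Theorem 3.** *Consider $n$ robots at integer points of a Euclidean space of any dimension, within distance $R\ge1$ of the source, and let $N=4nR$. The maximum delay can be approximated in polynomial time within a factor of*
$$2^{O(\sqrt{\log N\log\log N})}.$$
*This factor is $n^{o(1)}$ when $R=n^{O(1)}$.*

Put the source at the origin and let $h=\lfloor\log_2n\rfloor+1$. By Theorem 2 we may assume that $\mathrm{OPT}>0$. For $c=c(u,v)$ and $L=|v|-|u|$,
$$c\,(c+2L)=2\big(|u||v|-\langle u,v\rangle\big). \tag{2}$$
For nonparallel integer vectors, $|u|^2|v|^2-\langle u,v\rangle^2\ge1$, so the right side is at least $1/R^2$. Also, $c+2L\le2R$. For parallel vectors, $c$ is zero or at least $2$. Hence $\mathrm{OPT}\ge1/(2R^3)$.

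We try increasing powers of two as guesses $\delta$, starting from the largest one not exceeding $1/(2R^3)$. For each guess we rescale so that $\delta=1$. The procedure below succeeds whenever $\mathrm{OPT}\le1$, and any success gives a tree whose delay is at most the claimed factor. Returning the first tree obtained proves the theorem.

We begin with a change of coordinates.

**Lemma 2.** *We can compute a rational clock $s(v)\in[-2,0)$ and a rational vector $y(v)$ for each robot, with $s(r_0)=-2$, such that:*

1. *clocks of different robots differ by at least some $\ell_0=N^{-O(1)}$, and $|y(v)-y(r_0)|\le\sqrt{s(v)-s(r_0)}$;*
2. *if $\mathrm{OPT}\le1$, some tree $T^*$ sorted by clock has $|y(u)-y(v)|\le\sqrt{s(v)-s(u)}$ whenever $u$ is an ancestor of $v$;*
3. *if $s(u)<s(v)$ and $|y(u)-y(v)|\le B\sqrt{s(v)-s(u)}$ with $B\ge1$, then $c(u,v)=O(h^4B^2)$.*

*Proof.* Split the non-source robots into shells $k\le|v|<k+1$, for integers $k$. In each shell, join robots at distance at most $5$. We partition this graph into clusters of graph radius at most $h$, with colors $0,\dots,h-1$, so that adjacent robots of one color share a cluster [LS93]. To produce one color, repeatedly grow a ball in the remaining graph until its next layer would at most double its size. Make the ball a cluster and postpone that layer to later colors. Each color covers at least half of the uncolored robots.

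For a cluster with center $z$, choose a rational unit vector $e$ with $\big|z-|z|e\big|\le1$. Number the non-source robots from $1$ to $n-1$. If robot $v$ of this cluster has number $a$, shell $k$ and color $i$, set
$$e(v)=e,\qquad t(v)=k+1+\frac{2i+a/n}{2h},\qquad s(v)=-\frac1{t(v)} .$$
Moving each $v$ to $t(v)e(v)$ displaces it by $O(h)$, so the new costs $c'$ differ from $c$ by $O(h)$. For $t(u)<t(v)$, equation (2) becomes
$$\frac{|e(u)-e(v)|^2}{s(v)-s(u)}=2c'(u,v)+\frac{c'(u,v)^2}{t(v)-t(u)} . \tag{3}$$

If $\mathrm{OPT}\le1$, Lemma 1 with $\beta=1$ gives a sorted tree $T^*$ whose ancestor pairs have $c\le4$. Consider such a pair of non-source robots. If they have the same shell and color, they are within distance $5$, so $e(u)=e(v)$. Otherwise $t(v)-t(u)\ge1/(2h)$, and (3) is $O(h^3)$.

Put $y(r_0)=0$ and $y(v)=e(v)/b$ for a sufficiently large integer $b=O(h^2)$. The first two statements follow, since $s(v)\ge-1$ for $v\ne r_0$. The third follows from (3) and from $c(r_0,v)=0$. ∎

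From now on, *time* means clock value. A *plan* is a sorted tree with some additional data. We add headless *rays* so that the source has exactly one outgoing arc and every other robot has exactly two. An edge $(u,v)$ carries a continuous piecewise linear curve from $y(u)$ to $y(v)$, defined on $[s(u),s(v)]$. Its *duration* is $s(v)-s(u)$. A ray at $u$ carries such a curve on $[s(u),\infty)$, starting at $y(u)$.

At each robot, call an outgoing arc with the most robots below it *heavy*, and the other arc, if any, *light*. A downward path has fewer than $h$ light edges. The *trajectory* $\Gamma_u$ follows the heavy arc of $u$ and then light arcs, ending with a ray. The heads of its edges are the *jobs* of $u$. The trajectories partition the arcs, and each has at most $h$ jobs and $h+1$ arcs.

Fix an integer $K\ge2$, to be chosen later, and put
$$\ell_j=K^j\ell_0,\qquad \omega_j(x)=\sqrt{x+\min(Kx,\ell_j)} .$$
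For $A\ge1$, a *$(j,A)$-plan* is a plan with these properties:

- **(a)** Each curve moves by at most $A\,\omega_j(x)$ during any time $x$.
- **(b)** For each robot $v$ and each $\tau\in[-2,\,s(v)-\ell_j]$, some curve is within $A\sqrt{s(v)-\tau}$ of $y(v)$ at time $\tau$.
- **(c)** A downward path whose edges all have duration below $\ell_j$ has fewer than $A$ edges.

Property (a) keeps the edges cheap, and (c) will eventually bound the depth. Property (b) supplies the robots that let us cut long paths.

**Lemma 3.** *In polynomial time, we can either find a $(0,O(\log^2N))$-plan or conclude that $\mathrm{OPT}>1$.*

*Proof.* A *scale* is a number $\ell=4^i\ell_0$ with integer $i\ge0$. Call a pair $(v,\ell)$ with $s(v)-\ell\ge-2$ *lonely* if no robot $u$ has $s(v)-s(u)\in[\ell,4\ell]$ and $|y(u)-y(v)|\le2\sqrt\ell$. Two lonely pairs $(v,\ell)$ and $(v',\ell)$ *conflict* if $|s(v)-s(v')|\le\ell$ and $|y(v)-y(v')|\le2\sqrt\ell$. Choose a maximal conflict-free set of lonely pairs. For each chosen pair, create a *marker* of scale $\ell$, clock $s(v)-2\ell$ and vector $y(v)$.

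We look for an assignment of a parent $u$ to each marker and non-source robot $v$, such that $s(u)<s(v)$ and
$$|y(u)-y(v)|\le3\sqrt{s(v)-s(u)} . \tag{4}$$
Markers and the source have capacity one, and other robots have capacity two. A marker may be the parent of another marker only if its scale is larger. This is again a bipartite assignment problem.

It is feasible if $\mathrm{OPT}\le1$. Indeed, for a lonely $(v,\ell)$, no ancestor of $v$ in $T^*$ has its clock in $[s(v)-4\ell,s(v)-\ell]$. So the path to $v$ has an edge $(a,b)$ with
$$s(a)<s(v)-4\ell,\qquad s(v)-\ell<s(b)\le s(v),\qquad |y(b)-y(v)|\le\sqrt\ell .$$
Subdivide this edge by the marker of $(v,\ell)$, if there is one. Two markers of equal scale cannot use the same edge, as their pairs would conflict. Put the markers on each edge in decreasing order of scale. Then (4) holds for all three kinds of step:

- From $a$ to a first marker of scale $\ell$, the time is some $x>2\ell$ and the distance is at most $\sqrt{x+2\ell}+\sqrt\ell$.
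- From a marker of scale $\ell$ to the next, the time exceeds $\ell/2$ and the distance is at most $\frac32\sqrt\ell$.
- From a last marker of scale $\ell$ to $b$, the time exceeds $\ell$ and the distance is at most $\sqrt\ell$.

Now take any feasible assignment. Interpolate linearly, regard the markers as bends, and extend each unused unit of capacity by a constant curve. This gives a plan whose arcs have $O(\log N)$ bends. So each trajectory moves by $O(\log^2N)\sqrt x$ during any time $x$, which proves (a). Property (c) holds because no edge has duration below $\ell_0$.

For (b), let $\ell$ be the least scale that is at least $s(v)-\tau$. Some robot or marker has its clock in $[s(v)-4\ell,\tau]$ and its vector within $2\sqrt\ell$ of $y(v)$. If $s(v)-\ell<-2$, take the source. Otherwise take a robot showing that $(v,\ell)$ is not lonely, or a marker supplied by maximality. Following a trajectory through that point until time $\tau$ proves (b), because $\ell<4(s(v)-\tau)$. ∎

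**Lemma 4.** *From a $(j,A)$-plan with $A^2\le K$, we can compute a $(j+1,O(h^4A))$-plan in polynomial time.*

*Proof.* Write $\ell=\ell_j$ and $\Lambda=\ell_{j+1}$. An edge is *short* if its duration is below $\ell$, *long* if it is at least $\Lambda$, and *medium* otherwise. Set
$$g=h+8,\qquad q=gh,\qquad D=(2h+10)\Lambda .$$
We will cut heavy paths by handing some of their robots over to other trajectories.

**Waves.** Along each maximal path of heavy, non-long edges, list the heads of the medium edges. Divide this list into consecutive groups of $q$, ignoring an incomplete last group. Each group $w_1,\dots,w_q$ is a *wave*.

Between consecutive members there are fewer than $A$ short edges and one medium edge. Since $A^2\le K$, their clocks differ by at least $\ell$ and by less than $2\Lambda$. By (a), their vectors differ by at most $A^2\sqrt{2\ell}+A\sqrt{2\Lambda}\le3A\sqrt\Lambda$.

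Use (b) to give each wave a *courier*: a robot whose trajectory is within $A\sqrt D$ of $y(w_1)$ at time $s(w_1)-D$. If this time is before $-2$, use the source, whose trajectory starts within $\sqrt D$ of $y(w_1)$.

A *family* consists of the waves with the same courier $E$ and the same value of $k=\lfloor s(w_1)/(2q\Lambda)\rfloor$. The clocks of their members lie in the window $[2q\Lambda k,\,2q\Lambda(k+2))$.

By (a), a trajectory moves by $O(h^2A\sqrt\Lambda)$ during time $D+4q\Lambda$. The vectors of a wave have diameter $O(h^2A\sqrt\Lambda)$ as well. So every member $w$ of a family is that close to $\Gamma_E(s(w))$, and hence to every other member. Consequently, for some $\rho=O(h^2A\sqrt\Lambda)$,
$$|\Gamma_u(s(w))-y(w)|\le\rho \tag{5}$$
whenever $u$ is the courier or an earlier member of the family of $w$.

**Guests and hosts.** Arrange the waves of each family in tiers $i=0,1,\dots$. Among the waves not yet used, tier $i$ takes the $2^i$ with the smallest $s(w_{(i+1)g})$, or all of them if fewer remain. At most $h$ tiers are needed. Give each wave of tier $i\ge1$ a parent wave in tier $i-1$, using no parent more than twice.

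The *candidates* of a wave in tier $i$ are $w_{ig+1},\dots,w_{(i+1)g}$. By the choice of the tiers, they are later than all candidates of its parent wave.

We process the waves one at a time, in order of tier, and select one candidate of each as its *guest*. The *host* of this guest is the courier in tier $0$, and the guest of the parent wave otherwise. A robot hosts at most one guest per window as a courier, and at most two further guests. Hence:

$(*)$ A time interval of length $x\Lambda$ contains the clocks of at most $5+x/(2q)$ guests of any one host.

We require a guest's clock to differ by at least $\ell/2$ from those of its host, the host's original jobs, and the guests already given to that host. Each such clock excludes at most one candidate. By $(*)$, at most $1+h+6<g$ candidates are excluded, so a guest can always be chosen.

**The new plan.** Remove each guest $w$ from its old job list and make it a job of its host $u$. Bend $\Gamma_u$ through it by adding
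$$\big(y(w)-\Gamma_u(s(w))\big)\cdot\max\big(0,\;1-4|\tau-s(w)|/\ell\big)$$
at each time $\tau$. On one trajectory, these bumps have disjoint interiors and vanish at the start and at all original jobs. Every non-source robot is still a job of exactly one earlier robot. Cutting the trajectories at their jobs therefore gives a plan.

By (5), during any time $x$ the sum of the bumps on a trajectory changes by at most
$$4\rho\min(1,x/\ell)\le\frac{4\rho}{\sqrt\Lambda}\sqrt{\min(\Lambda,Kx)} .$$
So (a) holds at level $j+1$ with parameter $O(h^2A)$. So does (b), since no trajectory was displaced by more than $\rho$.

**Counting edges.** For (c), take a downward path in the new tree with no long edge. Split it into *legs* $0,\dots,r-1$, where leg $i$ follows the bent trajectory of a robot $u_i$ and ends at its job $u_{i+1}$. For $i\ge1$, leg $i$ starts at $u_i$.

If a leg has $x$ edges, then $(*)$ gives $x\le h+5+x/2$. So each leg has at most $2h+10$ edges and lasts less than $D$. It remains to show that $r=O(h^3A)$.

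For $i\ge1$, the robot $u_i$ is not the source. Any guest that it hosts as a courier has clock at least $s(u_i)+D$, and thus lies beyond leg $i$. So if leg $i$ reaches a guest, then $u_i$ is itself a guest, of the preceding tier. It follows that the guests among $u_1,\dots,u_r$ form a prefix $u_1,\dots,u_p$ with $0\le p\le h$.

For $i>p$, leg $i$ reaches no guest, and $u_{i+1}$ is an original job of $u_i$. These legs therefore descend the old tree. Whenever $u_{i+1}$ is not the first original job of $u_i$, the descent passes an old light edge. This happens fewer than $h$ times.

Each remaining leg with $i>p$ is a single old heavy edge, which is not long and whose head is not a guest. Every wave has a guest, so a consecutive run of these legs has fewer than $2q$ medium edges. By (c) for the old plan, the run has $O(qA)$ edges. There are at most $h$ runs, so $r=O(hqA)=O(h^3A)$. ∎

*Proof of Theorem 3.* Let $J$ be the least integer with $\ell_J\ge2$. Starting from Lemma 3, $J$ applications of Lemma 4 give a $(J,A)$-plan with $A=(\log N)^{O(J+1)}$, provided that $A^2\le K$. Since $J=O(1+\log N/\log K)$, this condition holds for
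$$\log_2K=\big\lceil C\sqrt{\log N\log\log N}\,\big\rceil$$
with a sufficiently large constant $C$.

All edges now have duration below $\ell_J$, so by (c) the tree has depth less than $A$. By (a) and Lemma 2, each edge costs $O(h^4A^2K)$. The maximum delay is therefore $O(h^4A^3K)=K^{O(1)}$.

There are $O(\log N)$ guesses and $O(\log N)$ stages. All curves are rational and bend only at robot clocks, marker clocks and times $s(v)\pm\ell_j/4$. So the computation takes polynomial time. ∎

## 5 Conclusion

Measuring delay reveals a difference between the $L_1$ and Euclidean distances that the known makespan results do not show. The main remaining case is the $L_1$ plane. Our reduction uses two coordinates to select ports and the third to rearrange them, and we do not know whether two suffice. We also leave open whether Theorem 3 extends to every $1<p<\infty$, and whether its ratio can be made polylogarithmic in $n$.

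## References

[AAY17] Z. Abel, H. A. Akitaya and J. Yu. Freeze Tag Awakening in 2D is NP-Hard. *27th Fall Workshop on Computational Geometry*, 105–107, 2017.

[ABF+06] E. M. Arkin, M. A. Bender, S. P. Fekete, J. S. B. Mitchell and M. Skutella. The Freeze-Tag Problem: How to Wake Up a Swarm of Robots. *Algorithmica*, 46(2):193–221, 2006.

[BBD+20] J. Balogh, C. Bonchiş, D. Diniş, G. Istrate and I. Todinca. On the heapability of finite partial orders. *Discrete Mathematics and Theoretical Computer Science*, 22(1), 2020.

[BGH+26] N. Bonichon, C. Gavoille, N. Hanusse, G. Le Bouder, T. Marcé and N. Morawietz. Freeze-Tag with Return. *MFCS*, 2026. arXiv:2606.21985.

[BHMZ11] J. Byers, B. Heeringa, M. Mitzenmacher and G. Zervas. Heapable Sequences and Subsequences. *ANALCO*, 2011.

[DR17] E. D. Demaine and M. Rudoy. Freeze Tag is Hard in 3D. *27th Fall Workshop on Computational Geometry*, 108–110, 2017.

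[FS14] Z. Friggstad and C. Swamy. Approximation algorithms for regret-bounded vehicle routing and applications to distance-constrained vehicle routing. *STOC*, 2014.

[IPZ01] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[LS93] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 13(4):441–454, 1993.

[Sil23] L. de Oliveira Silva. Freeze-Tag is NP-Hard in 3D with $L_1$ distance. arXiv:2301.07757, 2023.

[ST83] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.

[Tov84] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1):85–89, 1984.
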